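\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[T1]{fontenc}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\mathcal L}
\newcommand{\Inv}{\mathcal I}
\newcommand{\Sm}{\mathcal S}
\newcommand{\Ev}{\mathcal A}

\title{Causal deconvolution in white noise\\ with a Brownian blurring function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

A function is convolved with an observed random filter, and the result is
recorded in white noise on $[0,1]$. We ask whether the minimax rates known for
circular convolution remain valid when the convolution is causal. For the filter
$a+B$, where $B$ is a Brownian motion, and for its fractional analogues, they do
not. When $a=0$ the $L^2$ risk over a Sobolev ball of order $s$ is of exact order
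$(\log n)^{-s}$. When $a>0$, or when the loss is measured on $[0,\tau]$ with
$\tau<1$, the rate is polynomial, and its exponent varies with $a$ and $\tau$. We
find this exponent for the mean risk, for the error in probability and for almost
every fixed filter. The three answers are different in general.

\bigskip
\textit{Keywords:} Deconvolution; Gaussian analytic function; Laplace transform;
Minimax risk; Random operator; Volterra equation.

\section{Motivations and preliminaries}

\subsection{Causal blurring in practice}

\citet{Willer} studied the recovery of a periodic function from its circular
convolution with an observed random filter $Y$, in white noise of level
$n^{-1/2}$. His conditions express that the Fourier coefficients of $Y$ have size
$|l|^{-\nu}$. Under them, the $L^2$ risk over a Sobolev ball of order $s$ has the
order $n^{-s/(2s+2\nu+1)}$, as for a deterministic filter.

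Several of his examples are not circular by nature. The response of a lidar
detector, the memory term of a delay equation and the gamma filters of his
simulations are causal: the output at time $t$ involves only the past of the
input. Moreover the recording stops at some time, and the later output is lost. A
gamma filter can be wrapped around the circle without changing the rate. We ask
whether the same is true of a filter which is random at every scale.

The basic example is $Y=a+B$, with $B$ a Brownian motion. Its derivative is an
impulse of size $a$ followed by white noise, which is a simple description of a
direct signal followed by diffuse echoes. Acousticians know that responses with
strong echoes often have no stable causal inverse \citep{Neely}. We measure the
statistical cost of this instability.

\subsection{Estimation with random filters and with causal filters}

Causal deconvolution is also called Laplace deconvolution. After the work of
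\citet{Dey} on exponential kernels, \citet{APR} obtained minimax rates for integer
$\nu$. They assume that $Y^{(\nu-1)}$ is the first derivative not vanishing at
$0$, that $Y^{(\nu)}$ is integrable, and that the Laplace transform of $Y$ has no
zero in the closed right half-plane. The equation then reduces to one of the
second kind, and the exponent is the periodic one. Laguerre estimators are studied
by \citet{Comte} and \citet{Vareschi}. In the latter paper, as in \citet{HR}, the
operator is deterministic and is measured with an error. Here the random filter
acts on the signal, and it is known exactly.

Zeros of the transform on the imaginary axis have also been treated. They change
the rate of periodic boxcar deconvolution \citep{JR}. \citet{BG} avoid them by
inverting the transform along a line in a zero-free strip. For our filters the
zeros extend infinitely far to the right, so every line of integration leaves some
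of them on the wrong side. To our knowledge no minimax rate has been published for
these filters.

Several of our tools are classical. The use of later data to stabilize a Volterra
equation is reviewed by \citet{Lamm}. Exponential solutions attached to zeros, and
division along circles given by a minimum modulus theorem, come from the theory of
convolution equations \citep{Ehrenpreis}. Our transfer function is a shifted, real
and truncated half-plane version of the random series of \citet{PV}, although we
do not use their determinantal formula.

\bigskip
Section 2 describes the model and Section 3 the estimators. The results are stated
in Section 4 and proved in Section 5.

\section{The model}

Put $\eps=\sigma n^{-1/2}$ and $L=\log(1/\eps)$, with $\sigma>0$ known and $n$
large. We observe $Y$ and $X_n$ on $[0,1]$, where
\begin{equation}\label{model}
dX_n(t)=f\star Y(t)\,dt+\eps\,dW(t),\qquad f\star Y(t)=\int_0^t f(t-u)Y(u)\,du,
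\end{equation}
and the Wiener process $W$ is independent of $Y$. All functions of time vanish for
$t<0$. We write $z=x+i\omega$ and $\Lap f(z)=\int_0^\infty e^{-zt}f(t)\,dt$. The
closed disc with centre $z$ and radius $\rho$ is $\Delta(z,\rho)$.

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on
the parameters of the model and on fixed auxiliary parameters such as $\delta$.
The symbol $C(Y)$ denotes an almost surely finite random constant. No constant
depends on $n$ or $f$.

\subsection{The target function}

For $s>0$ and $R>0$, let $M(s,R)$ be the set of real $f\in L^2(\mathbb R_+)$ with
$$\|f\|_{(s)}^2:=\frac1{2\pi}\int(1+\omega^2)^s|\Lap f(i\omega)|^2d\omega\le R^2.$$
This is a Sobolev ball of signals starting from rest. Fix $0<\tau\le1$, and let
$\|\cdot\|_{[0,\tau]}$ be the norm of $L^2([0,\tau])$. We study three quantities:
\begin{align*}
R_n&=\inf_{\hat f}\sup_{f\in M(s,R)}E_f\|\hat f-f\|_{[0,\tau]},\\
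P_n(\eta)&=\inf_{\hat f}\sup_{f\in M(s,R)}P_f\big(\|\hat f-f\|_{[0,\tau]}>\eta\big),\\
R_n^Y&=\inf_{\hat f}\sup_{f\in M(s,R)}E_f\big(\|\hat f-f\|_{[0,\tau]}\bigm|Y\big).
\end{align*}
The first is the risk used by \citet{Willer}. The last is the minimax risk for a
deterministic filter equal to the realization of $Y$; there the worst target may
depend on that realization.

\subsection{The filter}

Let $B$ be a standard Brownian motion, and let $a\ge0$ and $\nu>1/2$ be known. We
take
$$Y(t)=\frac1{\Gamma(\nu)}\Big(a\,t^{\nu-1}+\int_0^{t\wedge1}(t-u)^{\nu-1}dB(u)\Big).$$
For $\nu=1$ this is $a+B(t)$ on $[0,1]$. A constant in front of $dB$ can be
absorbed into $a$ and $\sigma$. The values for $t>1$ do not enter \eqref{model};
they are chosen so that, for $x>0$,
$$\Lap Y(z)=z^{-\nu}H(z),\qquad H=a+G,\qquad G(z)=\int_0^1e^{-zu}dB(u).$$
Such integrals are defined for all $z$ at once by integration by parts. Thus $H$
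is entire, and $|H|+|H'|\le C(Y)(1+|z|)$ for $x\ge0$. It is also observed, since
$a+B$ is recovered from $Y$ on $[0,1]$ by fractional integration and
differentiation.

We have $E|H(i\omega)|^2=1+a^2$. So the mean spectrum suggests the ill-posedness
coefficient $\nu$ for every $a$. The corresponding cut-off frequency and rate are
$$N_*=\eps^{-1/\mu},\qquad \eps^r\asymp n^{-\frac{s}{2s+2\nu+1}},\qquad
\text{where }\ \mu=s+\nu+\tfrac12,\quad r=\frac s\mu .$$

\section{The estimators}

We invert the Laplace transform along a different vertical line for each frequency
band. Moving the line to the right amplifies the noise, but it reduces the effect
of the output lost after time $1$. For a function $\Phi$ in $L^1$ or $L^2$ of the
line of abscissa $x$, put
$$\Inv_x[\Phi](t)=\frac1{2\pi}\int e^{(x+i\omega)t}\,\Phi(x+i\omega)\,d\omega .$$
Fix an integer $m\ge\mu+3$, and let $k_N(z)=1-\big(1-(1+z/N)^{-m}\big)^m$. For
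$x\ge0$,
\begin{equation}\label{kernel}
|k_N(z)|\lesssim(1+|z|/N)^{-m},\qquad |1-k_N(z)|\lesssim\min(1,|z/N|^m).
\end{equation}
Let $\alpha\in L^2(\mathbb R_+)$ have the transform $(1+z)^sz^\nu k_{N_*}(z)$, so
that $\|\alpha\|_2\lesssim N_*^\mu=1/\eps$. The data are summarized by
$$d(t)=\int_0^t\alpha(t-u)\,dX_n(u),\qquad D(z)=(1+z)^{-s}\int_0^1e^{-zt}d(t)\,dt .$$

Division by $H$ needs care on the set $\Sm=\{z:\ x\ge6,\ |H(z)|\le2/x\}$. For
$x\ge6$, let $z'$ be a point of $\mathbb Z+i\mathbb Z$ nearest to $z$. Among the
circles with centre $z'$ and radius in $[2,3]$, let $\mathcal C_z$ be the smallest
one on which $\min|H|$ is largest. Set
$$\hat F(z)=\frac{D(z)}{H(z)}\quad(z\notin\Sm),\qquad
\hat F(z)=\frac1{2\pi i}\oint_{\mathcal C_z}\frac{D(\zeta)}{H(\zeta)}\,
\frac{d\zeta}{\zeta-z}\quad(z\in\Sm).$$
Given frequencies $N_j=2^jN_0$ with $1\le N_0\le N_J\le N_*$, and abscissae
$K_j\ge6$, define
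\begin{equation}\label{est}
\hat f_n=\operatorname{Re}\sum_{j=0}^J\Inv_{K_j}[\varphi_j\hat F],\qquad
\varphi_0=k_{N_0},\quad\varphi_j=k_{N_j}-k_{N_{j-1}}.
\end{equation}
For the mean risk we use
\begin{equation}\label{tuning}
N_0=1,\qquad J=\lfloor\log_2N_*\rfloor,\qquad K_j=6+\mu\log(N_*/N_j).
\end{equation}
The tunings for the other two criteria are given in Section \ref{poly}. When $a=0$
and $\tau=1$, a single line is enough:
\begin{equation}\label{estlog}
\tilde f_n=\operatorname{Re}\,\Inv_K[k_KD/H],\qquad K=rL/2 .
\end{equation}

\section{Main results}

Define three exponents:
$$b=1-\tau+a^2,\qquad b_1=\frac{b+2a^2s}{1+2a^2\mu},\qquad
b_2=\frac{1-\tau+2a^2s}{1+2a^2(s+\nu)}.$$
We speak of the regular case when $b>r$, of the unstable case when $0<b\le r$, and
of the severe case when $b=0$, that is, when $a=0$ and $\tau=1$.

\begin{theorem}\label{mean}
For all $s>0$, $\nu>1/2$, $a\ge0$ and $0<\tau\le1$:
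\begin{align*}
&R_n\asymp n^{-\frac{s}{2s+2\nu+1}}&&\text{in the regular case,}\\
&n^{-b/2}(\log n)^{-C}\lesssim R_n\lesssim n^{-b/2}(\log n)^{C}
&&\text{in the unstable case,}\\
&R_n\asymp(\log n)^{-s}&&\text{in the severe case.}
\end{align*}
The first two upper bounds are attained by \eqref{est} with the tuning
\eqref{tuning}, and the third by \eqref{estlog}.
\end{theorem}

\begin{theorem}\label{proba}
In the unstable case, for every $\delta>0$,
$$P_n(n^{-b_1/2+\delta})\to0\qquad\text{and}\qquad P_n(n^{-b_1/2-\delta})\to1 .$$
\end{theorem}

\begin{theorem}\label{as}
In all cases, almost surely, $R_n^Y=n^{-\min(r,b_2)/2+o(1)}$. In particular, for
$\tau=1$ and $a>0$,
$$R_n^Y=n^{-\frac{s}{2s+2\nu+\max(1,\,a^{-2})}+o(1)}.$$
\end{theorem}

Causal convolution with a Brownian path started at $0$ thus gives a logarithmic
rate, as a supersmooth kernel would, although the path is nowhere differentiable.
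If one gives up estimating $f$ on $[\tau,1]$, the rate becomes the slower of
$n^{-(1-\tau)/2}$ and the usual one, up to logarithms. For $a>0$, almost every
filter behaves on $[0,1]$ as if its ill-posedness coefficient were
$\nu+\frac12(a^{-2}-1)_+$. Adding a constant to a Brownian kernel therefore
changes the exponent.

None of this happens on the circle. Take $\nu=1$ and any $a$. For $l\ne0$ the
Fourier coefficients satisfy $2\pi il\,Y_l=G(2\pi il)-B(1)$, and these variables
have uniformly bounded densities in $\mathbb C$. Invert the frequencies
$1\le|l|\le N_*$ for which $|lY_l|>(|l|/N_*)^s$. The mean squared bias is
$\lesssim N_*^{-2s}$, and the variance is
$\lesssim\eps^2\sum l^2(1+\log(N_*/|l|))\lesssim\eps^2N_*^3$. The frequency $0$,
inverted when $|Y_0|>\eps$, adds a mean error $\lesssim\eps L$. So the periodic
risk is $\lesssim n^{-s/(2s+3)}$, even for $a=0$.

The cause of the slower rates is as follows. If $H(z_0)=0$ and
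$\operatorname{Re}z_0=K$, the input $e^{z_0(t-1)}$ has size about
$e^{-(1-\tau)K}$ on $[0,\tau]$, while its recorded output has size about $e^{-K}$.
A real zero near $K$ has probability about $e^{-a^2K}$. For $a>0$ this rare event
governs the mean risk in the unstable case. A typical filter has its first zero of
abscissa $K$ near the frequency $e^{2a^2K}$. A target which may depend on $Y$ is
placed at that zero, and this gives $b_2$. A target chosen before $Y$ must cover
the whole frequency band, and this gives $b_1$. For example, take $\nu=1$,
$s=3/2$, $\tau=1$ and $a=1/2$. The periodic rate is $n^{-1/4}$, whereas the three
theorems give $n^{-1/8}$, $n^{-1/5}$ and $n^{-1/6}$.

We treat only the $L^2$ loss and Sobolev balls, and the estimators use the value
of $s$. The power of the logarithm in the unstable case is not determined.

\section{Proofs of the lower and upper bounds}

Any Gaussian vector $Z$ in a Hilbert space, centred or not, satisfies
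\begin{equation}\label{tail}
P\big(\|Z\|>t\,(E\|Z\|^2)^{1/2}\big)\lesssim e^{-t^2/8}.
\end{equation}
The maximum of a holomorphic function on $\Delta(z,\rho)$ is at most its $L^2$
norm on $\Delta(z,\rho+1)$. Hence a Gaussian holomorphic function with bounded
second moments, scalar or Hilbert valued, has local maxima with tails
$\lesssim e^{-ct^2}$.

We have $\overline{G(z)}=G(\bar z)$ and
\begin{equation}\label{cov}
E\,G^{(p)}(z)G^{(q)}(\zeta)=\int_0^1(-u)^{p+q}e^{-(z+\zeta)u}du .
\end{equation}
For $x>0$, the covariance matrix of $G(z)\in\mathbb R^2$ has the eigenvalues
$\lambda_\pm=\frac12\big(\int_0^1e^{-2xu}du\pm|\int_0^1e^{-2zu}du|\big)$. In
particular
\begin{equation}\label{eig}
\lambda_+\le\min\Big(\frac1{2x},\ \frac1{4x}+\frac1{2|z|}\Big).
\end{equation}

\subsection{Lower bounds}

\subsubsection{Zeros of the transfer function}

Let $\Xi_z(t)=\int_t^1e^{-z(u-t)}dB(u)$ on $[0,1]$, and $\Xi_z=0$ elsewhere. By
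Fubini's theorem and continuity, almost surely for all $z\ne z_0$,
\begin{equation}\label{quot}
\Lap\Xi_{z_0}(z)=\frac{H(z_0)-H(z)}{z-z_0}.
\end{equation}
For $K\le K'\le2K$ and $N\ge1$, let $\Ev(K,K',N)$ be the event that $H$ has a zero
$z_0$ with
$$K\le\operatorname{Re}z_0\le K',\qquad N/2\le|z_0|\le4N,\qquad
\|\Xi_{z_0}\|_2\le K .$$

\begin{lemma}\label{zeros}
\textup{(i)} For large $K$, $P(\Ev(K,K+1,K))\gtrsim K^{-1}e^{-a^2K}$.

\textup{(ii)} If $a=0$, then $P(\Ev(K,2K,K))\gtrsim1$ for large $K$.

\textup{(iii)} For each $\delta>0$, almost surely $\Ev(K,K+1,e^{(2a^2+\delta)K})$
holds for all large integers $K$.
\end{lemma}

\begin{proof}
For $x\ge0$ we have $E\|\Xi_z\|_2^2\le1$ and $E|H''(z)|^2\le1$. The regions
concerned are covered by $e^{CK}$ unit discs. So, outside an event of probability
$O(e^{-cK^2})$, both $\|\Xi_z\|_2$ and $|H''(z)|$ are at most $K$ on them. This
probability is negligible in all three statements, and it remains to find the
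zeros.

(i) Write $G(K+1)=\varrho\,G(K)+\zeta$, with $\zeta$ independent of $G(K)$. By
\eqref{cov}, $0<\varrho\le1$ and
$$\operatorname{Var}\zeta=\frac1{(2K+2)(2K+1)^2}+O(e^{-K})\asymp K^{-3}.$$
Suppose that $-a-K^{-3/2}<G(K)<-a$ and $\zeta>K^{-3/2}$. Then $H(K)<0<H(K+1)$.
Since $\operatorname{Var}G(K)=(1-e^{-2K})/(2K)$, this event has probability
$\gtrsim K^{-1}e^{-a^2K}$.

(ii) The correlation of $G(K)$ and $G(2K)$ tends to $2\sqrt2/3<1$. So their signs
differ with probability bounded below.

(iii) Put $N=e^{(2a^2+\delta)K}$ and $x=K+\frac12$. Consider the points
$z_l=x+ilK^5$, with $l$ an integer and $N\le lK^5\le2N$, and the vectors
$Z_l=(x^{1/2}G(z_l),\,x^{3/2}G'(z_l))$. By \eqref{cov}, the Hermitian covariance
matrix of $Z_l$ tends to the positive definite matrix
$$\Sigma=\begin{pmatrix}1/2&-1/4\\-1/4&1/4\end{pmatrix}.$$
An integration by parts bounds \eqref{cov} by $C/|z+\zeta|$. So the Hermitian
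covariances between $Z_l$ and $Z_{l'}$ are $O(K^{-2}/|l-l'|)$ for $l\ne l'$, and
all covariances without conjugation are $O(K^3/N)$. These errors have row sums
$O(1/K)$, hence operator norm $O(1/K)$.

Fix $\eta\in(0,1)$ with $2a^2/(1-\eta)<2a^2+\delta$. For large $K$, the family
$(Z_l)$ therefore has the law of $(\xi_l+\zeta_l)$. Here the $\xi_l$ are
independent circular Gaussian vectors with covariance $(1-\eta)\Sigma$, and
$(\zeta_l)$ is a centred Gaussian family independent of them, with
$E|\zeta_l|^2\le1$. By \eqref{tail} and Markov's inequality, at least half of the
$\zeta_l$ have norm at most $K^{1/4}$, except with probability
$O(e^{-\sqrt K/8})$.

Given $(\zeta_l)$, the events
$$E_l=\{|H(z_l)|\le x^{-5},\ |H'(z_l)|\ge x^{-3/2}\}$$
are independent. Given its first coordinate, the second coordinate of $\xi_l$ is
Gaussian with a fixed positive variance. So when $|\zeta_l|\le K^{1/4}$, the
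conditional probability of $E_l$ is
$$\gtrsim x^{-9}\exp\Big(-\frac{2(a\sqrt x+K^{1/4}+1)^2}{1-\eta}\Big)
=\exp\Big(-\frac{2a^2K}{1-\eta}-o(K)\Big).$$
These probabilities add up to at least $e^{cK}$. Hence some $E_l$ occurs, except
with a probability that is summable in $K$. For that $l$, on the circle
$|z-z_l|=x^{-3}$,
$$|H(z)-H'(z_l)(z-z_l)|\le2x^{-5}<x^{-9/2}\le|H'(z_l)(z-z_l)| .$$
Rouch\'e's theorem gives a zero inside the circle, and the Borel--Cantelli lemma
concludes.
\end{proof}

\subsubsection{Unstable and severe cases}

Let $\kappa_N(t)=N\kappa_1(Nt)$ be the real function with transform
$(z/N)^\nu(1+z/N)^{-m}$. Since $\nu>1/2$, the function
$\omega\mapsto\Lap\kappa_1(i\omega)$ and its derivative are in $L^2$. Hence
$\kappa_1\in L^1$. By Plancherel's identity,
\begin{equation}\label{kappa}
\|\kappa_N\|_{(s)}\lesssim N^{s+1/2},\qquad
\|\kappa_N\star v\|_{(s)}\lesssim N^s\|v\|_2 .
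\end{equation}

\begin{lemma}\label{hidden}
Let $K$ be large. On $\Ev(K,K',N)$ there is a real function $e_0$, supported in
$[0,1]$ and with $|e_0(t)|\le Ke^{K(t-1)}$, such that $h=\kappa_N\star e_0$
satisfies
$$\|h\|_{[0,\tau]}\gtrsim K^{1/2}e^{-(1-\tau)K'},\qquad
\|h\star Y\|_{[0,1]}\le K^2N^{-\nu}e^{-K}.$$
\end{lemma}

\begin{proof}
First take $e_0(t)=Ke^{z_0(t-1)}$ on $[0,1]$. For $\tau/2\le t\le\tau$,
$$h(t)=e_0(t)\int_0^te^{-z_0u}\kappa_N(u)\,du
=e_0(t)\big(\Lap\kappa_N(z_0)+O(e^{-K\tau/2})\big).$$
Since $|\Lap\kappa_N(z_0)|\asymp1$, this gives the first bound.

By causality, $h\star Y$ is unchanged on $[0,1]$ if the exponential is continued
beyond $1$. So it agrees there with the function whose transform is
$$KN^{-\nu}e^{-z_0}(1+z/N)^{-m}\frac{H(z)}{z-z_0}.$$
By \eqref{quot}, the last factor is $-\Lap\Xi_{z_0}(z)$. The factor
$(1+z/N)^{-m}$ is the transform of a probability density. This gives the second
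bound. Finally replace $e_0$ by its real or its imaginary part, whichever gives
the larger $\|h\|_{[0,\tau]}$.
\end{proof}

The function $h$ depends on $Y$, so it is not an admissible target for $R_n$ or
$P_n$. We use instead one Gaussian prior which fluctuates in the direction of $h$,
wherever the zero may be.

\begin{lemma}\label{bayes}
Let $K$ be large and $K^2N^{-\mu}e^{-K}\le\eps$. Then, for $0<\lambda<1$,
$$P_n\big(c\lambda^2K^{1/2}N^{-s-1/2}e^{-(1-\tau)K'}\big)
\ge(1-C\lambda)\,P(\Ev(K,K',N)).$$
\end{lemma}

\begin{proof}
Let $\xi$ be a white noise on $[0,1]$, independent of $(Y,W)$. Put
$w(u)=K^{1/2}e^{K(u-1)/2}$, $\theta=\lambda N^{-s-1/2}$ and
$$f(t)=\theta\int_0^1\kappa_N(t-u)\,w(u)\,\xi(du).$$
By \eqref{kappa}, $E\|f\|_{(s)}^2\lesssim\lambda^2$. So
$P(f\notin M(s,R))\lesssim\lambda^2$.

Fix a realization of $Y$ in $\Ev(K,K',N)$, and put $v=e_0/w$. Then $|v|\le w$, so
$\|v\|_2\le1$. Projecting $\xi$ on $v$ gives $f=\zeta\theta h+f^\perp$, where
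$\zeta\sim\mathcal N(0,\|v\|_2^{-2})$ is independent of $f^\perp$. Given $f^\perp$
and $X_n$, the variable $\zeta$ is Gaussian with variance
$$\big(\|v\|_2^2+\eps^{-2}\theta^2\|h\star Y\|_{[0,1]}^2\big)^{-1}\ge\tfrac12 .$$
For any estimator, the values of $\zeta$ for which
$\|\hat f-f\|_{[0,\tau]}\le\lambda\theta\|h\|_{[0,\tau]}$ lie in an interval of
length $2\lambda$. That interval has conditional probability at most $2\lambda$.

So, given $Y$, with probability at least $1-C\lambda$ we have $f\in M(s,R)$ and an
error larger than the threshold in the statement. Now integrate over
$\Ev(K,K',N)$. Since the prior does not depend on $Y$, the resulting probability
is at most the supremum over $f\in M(s,R)$ of the probability of such an error.
\end{proof}

For Theorem \ref{mean}, take $N=K=L+3\log L$ and a small fixed $\lambda$, and use
$R_n\ge\eta P_n(\eta)$. Lemma \ref{zeros}(i) gives
$$R_n\gtrsim K^{-s-1}e^{-bK}\gtrsim\eps^bL^{-C}.$$
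In the severe case, Lemma \ref{zeros}(ii) gives $R_n\gtrsim K^{-s}\asymp L^{-s}$.

For Theorem \ref{proba}, take $N=e^{(2a^2+\delta)K}$ and $\lambda=1/L$. Let $K$ be
the least positive integer with $K^2N^{-\mu}e^{-K}\le\eps$, so that
$K\sim L/(1+(2a^2+\delta)\mu)$. With $K'=K+1$, the threshold in Lemma \ref{bayes}
is $\eps^{b_1+O(\delta)+o(1)}$. By Lemma \ref{zeros}(iii) the probability tends to
$1$, and $\delta$ is arbitrary.

For Theorem \ref{as}, keep $N=e^{(2a^2+\delta)K}$, and let $K$ be the least
positive integer with $K^2N^{-s-\nu}e^{-K}\le\eps$. Almost surely, Lemma
\ref{hidden} applies for all large $n$. By \eqref{kappa}, the two functions
$\pm cK^{-1}N^{-s}h$ belong to $M(s,R)$. Given $Y$, the Kullback divergence
between their laws is at most $2$. The two-point bound
\citep[Theorem 2.2]{Tsybakov} yields
$$R_n^Y\gtrsim K^{-1/2}N^{-s}e^{-(1-\tau)K}=\eps^{b_2+O(\delta)+o(1)}.$$

\subsubsection{Regular case}

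We use the usual hypercube, as \citet{Willer} does. The bounds obtained hold for
all $a$ and $\tau$. Let $\psi$ be the $m$-th derivative of a smooth function
supported in $(0,1)$, with $\|\psi\|_2=1$. For $N$ a power of $2$, put
$\psi_l(t)=N^{1/2}\psi(Nt-l)$, $0\le l<\lfloor\tau N\rfloor$. With
$\theta=cN^{-s-1/2}$, all the functions $\theta\sum_l\pm\psi_l$ belong to
$M(s,R)$, by interpolation between integer orders. By translation invariance and
causality, $\|\psi_l\star Y\|_{[0,1]}\le\Lambda_N:=\|\psi_0\star Y\|_{[0,1]}$.
Moreover
$$E\Lambda_N^2\le\frac{1+a^2}{2\pi}\int|\Lap\psi_0(i\omega)|^2|\omega|^{-2\nu}d\omega
\lesssim N^{-2\nu}.$$

Fix $Y$ with $\theta\Lambda_N\le\eps$, and draw the signs uniformly. Neighbouring
vertices have Kullback divergence at most $2$. So any estimator gets
$\gtrsim N$ signs wrong on average (Assouad's lemma). An estimator with $q$ wrong
signs has a loss of at least $\theta\sqrt q\ge\theta q/\sqrt N$. The average
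conditional risk is thus $\gtrsim N^{-s}$.

If $N$ is of the order of a large constant times $N_*$, then
$P(\theta\Lambda_N\le\eps)\ge1/2$. Hence $R_n\gtrsim\eps^r$. By the
Borel--Cantelli lemma, almost surely $\Lambda_N\le N^{-\nu}\log N$ for all large
dyadic $N$. Hence $R_n^Y\ge\eps^{r+o(1)}$. All the lower bounds are proved.

\subsection{Upper bounds}

\subsubsection{Properties of the small values of $H$}

Put $\iota(z)=1$ if $|\omega|\le x^2$, and $\iota(z)=2$ otherwise.

\begin{lemma}\label{small}
For $x\ge6$ we have $P(z\in\Sm)\lesssim e^{-\iota(z)a^2x}$. If $a>0$ and
$0<\delta<1$, the set $\Sm\cap\{|\omega|\le e^{2a^2(1-\delta)x}\}$ is almost
surely bounded.
\end{lemma}

\begin{proof}
On $\Sm$ we have $|G|\ge a-2/x$. Also $P(|G|\ge t)\le e^{-t^2/(2\lambda_+)}$ for
$t\ge0$, and \eqref{eig} gives $1/(2\lambda_+)\ge\iota(z)x-4$. This proves the
first claim.

Now let $z\in\mathbb Z+i\mathbb Z$ with $x$ large, and put
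$\theta=(1-\delta/2)\iota(z)x$. By \eqref{eig}, $2\theta\lambda_+\le1-\delta/4$ on
$\Delta(z,2)$, so $Ee^{\theta|G|^2}\le4/\delta$ there. The function
$e^{\theta|G|^2}$ is subharmonic. Its maximum on $\Delta(z,1)$ is therefore at
most its integral over $\Delta(z,2)$, and Markov's inequality gives
$$P\big(\Sm\cap\Delta(z,1)\ne\emptyset\big)\lesssim e^{-(1-\delta/2)\iota(z)a^2x}.$$
The sum over the discs which meet the region is
$\lesssim\sum_x(x^2e^{-a^2x/2}+e^{-\delta a^2x})<\infty$. The Borel--Cantelli
lemma concludes.
\end{proof}

For $x\ge6$, put $Q(z)=1/\min_{\mathcal C_z}|H|$ and
$$\Theta(z)=x^2\big(1+|H'(z)|+Q(z)\big)\,I_{\{z\in\Sm\}} .$$
Although $1/H(z)$ has infinite variance, $Q(z)$ has moments of every order. This
is the reason for using the circles.

\begin{lemma}\label{moments}
\textup{(i)} Let $Z$ be the norm of a Gaussian vector in a Hilbert space, not
necessarily independent of $H$. For $q\in\{1,2\}$,
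$$E(\Theta(z)Z)^q\lesssim x^Ce^{-\iota(z)a^2x}(EZ^2)^{q/2}.$$

\textup{(ii)} For each $\delta>0$, almost surely $\Theta(z)\le C(Y)x^C|z|^\delta$
for all $z$ with $x\ge6$, and $|H(i\omega)|\le C(Y)(1+|\omega|)^\delta$ for all
$\omega$.
\end{lemma}

\begin{proof}
We recall the minimum modulus theorem \citep[Chapter I, Theorem 11]{Levin}. Let
$g$ be holomorphic on $\Delta(0,2e\rho)$ with $g(0)=1$, and let $0<\eta\le3e/2$.
Then on $\Delta(0,\rho)$, outside discs whose radii add up to at most
$4\eta\rho$,
$$\log|g|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{\Delta(0,2e\rho)}|g| .$$

Put $\mathfrak m=\max_{\Delta(z,1)}|H|$ and
$\mathfrak M=1+\max_{\Delta(z,30)}|H|$. Apply the theorem with $\rho=5$ and
$\eta=1/50$, around a point where $\mathfrak m$ is attained. The disc of radius
$5$ contains $\Delta(z',3)$, and the excluded discs have total diameter less than
$1$. So some circle with centre $z'$ and radius in $[2,3]$ avoids them. Hence, for
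an absolute constant $C_0$,
\begin{equation}\label{cartan}
Q(z)\le(\mathfrak M/\mathfrak m)^{C_0}.
\end{equation}
Also $|H'|\le\mathfrak M$ on $\Delta(z,1)$, and
$P(\mathfrak M>t)\lesssim e^{-ct^2}$.

Next fix $\ell\ge2$. For $y\in\mathbb R^{\ell+1}$,
$$\operatorname{Var}\sum_{p=0}^\ell y_p\operatorname{Re}H^{(p)}(z)
=\int_0^1\Big(\sum_py_p(-u)^p\Big)^2e^{-2xu}\cos^2(\omega u)\,du
\gtrsim x^{-2\ell-1}|y|^2 .$$
Indeed, $\cos^2(\omega u)\ge1/2$ on at least a third of $[0,1/x]$. After
rescaling, we use that the $L^2$ norm of a polynomial of degree $\ell$ on a subset
of $[0,1]$ of measure $1/3$ controls its coefficients, uniformly in the subset
(Remez's inequality).

The vectors $y$ for which this sum is uncorrelated with $H(z)\in\mathbb R^2$
contain a subspace of dimension $\ell-1$. The projection of
$(\operatorname{Re}H^{(p)}(z))_{p\le\ell}$ on this subspace is independent of
$H(z)$, and its density is $\lesssim x^C$. By Cauchy's inequalities its norm is
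$\lesssim\mathfrak m$. Thus $P(\mathfrak m\le t\mid H(z))\lesssim x^Ct^{\ell-1}$.
Since $\ell$ is arbitrary,
\begin{equation}\label{neg}
E(\mathfrak m^{-q}\mid H(z))\lesssim x^{C}\qquad
\text{for every $q$, with $C$ depending on $q$.}
\end{equation}

On the event $\{\mathfrak M\le x,\ Z\le x(EZ^2)^{1/2}\}$, the bound (i) follows
from \eqref{cartan}, \eqref{neg} and Lemma \ref{small}, because $\{z\in\Sm\}$ is
determined by $H(z)$. The complement has probability $O(e^{-cx^2})$. By H\"older's
inequality, \eqref{cartan} and \eqref{neg}, it contributes
$\lesssim x^Ce^{-cx^2}(EZ^2)^{q/2}$, which is smaller.

For (ii), note that $Q(z)=Q(z')$ and $|H'(z)|\le\mathfrak M(z')$. By
\eqref{cartan} and \eqref{neg}, for $q=3/\delta$ and $C$ large, the series
$$\sum_{z'}\big(Q(z')+\mathfrak M(z')\big)^q(\operatorname{Re}z')^{-C}|z'|^{-3},$$
taken over the lattice points of abscissa at least $6$, has a finite expectation.
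So its terms are almost surely bounded. The same argument applies to
$\mathfrak M(il)$, $l\in\mathbb Z$.
\end{proof}

\subsubsection{Properties of the estimated transform}

Let $\Omega_0$ be the event that $\Sm$ has no point with $x\ge K_0$ and $|z|<N_0$.
It is the sure event when $N_0=1$. Put
$$A_j=\eps N_j^{\nu+1/2}\big(1+e^{(1-b)K_j}\big).$$

\begin{proposition}\label{risk}
Let $b>0$, and consider \eqref{est} with a deterministic tuning such that
$K_j\lesssim L$.

\textup{(i)} Uniformly over $M(s,R)$,
$$E_f\big(\|\hat f_n-f\|_{[0,\tau]}I_{\Omega_0}\big)
\lesssim N_J^{-s}+\sum_jK_j^C\big(A_j+N_j^{-s}e^{-bK_j}\big).$$

\textup{(ii)} Let $\delta>0$. Almost surely, for all large $n$ which are powers of
$2$ and for which $\Omega_0$ holds,
$$\sup_{f\in M(s,R)}E_f\big(\|\hat f_n-f\|_{[0,\tau]}\bigm|Y\big)
\le\eps^{-\delta}\Big(N_J^{-s}+\sum_j\big(A_j+N_j^{-s}e^{-(1-\tau)K_j}\big)\Big).$$
\end{proposition}

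\begin{proof}
\textit{Step 1: noise and lost output.} Extend $d$ to $\mathbb R_+$ by
$$d(t)=\alpha\star f\star Y(t)+\eps\int_0^1\alpha(t-u)\,dW(u).$$
Put $F=k_{N_*}\Lap f$ and
$$U(z)=\eps z^\nu k_{N_*}(z)\int_0^1e^{-zu}dW(u),\qquad
T(z)=\int_1^\infty e^{-zt}d(t)\,dt,\qquad V=(1+z)^{-s}T .$$
Then $\Lap d=(1+z)^s(FH+U)$, and therefore
\begin{equation}\label{dec}
D=FH+U-V .
\end{equation}
Plancherel's identity and $\eps\|\alpha\|_2\lesssim1$ give
\begin{equation}\label{dnorm}
E\|d\|_2^2\lesssim1,\qquad
E(\|d\|_2^2\mid Y)\lesssim1+\sup_\omega|(k_{N_*}H)(i\omega)|^2 .
\end{equation}
The function $\sum_j\Inv_{K_j}[\varphi_jF]$ has the transform
$k_{N_J}k_{N_*}\Lap f$, whatever the $K_j$. By \eqref{kernel}, its $L^2$ distance
to $f$ is $\lesssim N_J^{-s}$. It remains to bound
$\mathcal E_j=\Inv_{K_j}[\varphi_j(\hat F-F)]$.

For holomorphic $Z$, let $Z^*(z)$ be the norm of $Z$ in $L^2(\Delta(z,5))$. It
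bounds $|Z|$ at $z$ and on $\mathcal C_z$. For $x\ge6$, put
$$u_j=|\varphi_j|\,U^*,\qquad v_j=|\varphi_j|\,|z|^{-s}\,T^* .$$
We have $E\,U^*(z)^2\lesssim\eps^2|z|^{2\nu}$. So \eqref{kernel} and Plancherel's
identity give, on each vertical line,
\begin{equation}\label{lines}
\int Eu_j^2\,d\omega\lesssim\eps^2N_j^{2\nu+1},\qquad
\int(T^*)^2d\omega\lesssim e^{-2x}\|d\|_2^2 .
\end{equation}
Moreover, for $0\le s'\le s$,
\begin{equation}\label{band}
|\varphi_j(z)|\,|z|^{-s'}\lesssim N_j^{-s'} .
\end{equation}
For $j\ge1$ this follows from \eqref{kernel}. For $j=0$ it holds on $\Omega_0$ at
all points of $\Sm$ with $x\ge K_0$, and we use it only there.

\smallskip
\textit{Step 2: moving the line.} Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to
$0$ on $\Delta(0,1)$ and to $1$ outside $\Delta(0,2)$. Put
$\Psi(z)=\chi(xH(z))/H(z)$ and
$\bar\partial=\frac12(\partial_x+i\partial_\omega)$. Outside $\Sm$ we have
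$\Psi=1/H$. For $x\ge6$,
$$|\Psi|\le x,\qquad
|\bar\partial\Psi|\lesssim(1+x^2|H'|)I_{\{z\in\Sm\}}\le\Theta .$$
By \eqref{dec} and Cauchy's formula for $F$,
$$|\varphi_j|\,\big|\hat F-F-\Psi\,(U-V)\big|\lesssim\Theta\,(u_j+v_j).$$
For $Z=\varphi_jU$ or $Z=\varphi_jV$, Green's formula on a vertical strip gives
$$\Inv_{x_2}[\Psi Z]-\Inv_{x_1}[\Psi Z]
=2\int_{x_1}^{x_2}\Inv_x[Z\,\bar\partial\Psi]\,dx .$$
These integrals converge absolutely, because $U$ and $V$ are almost surely
bounded, $H'$ grows at most linearly and $\varphi_j=O(|z|^{-3})$. By Lemma
\ref{moments}(ii), so do the integrals in \eqref{est}.

We move the term in $U$ to the left, from $K_j$ to $6$. We move the term in $V$ to
the right, from $K_j$ to $+\infty$. There it vanishes, since
$$\|\Inv_x[\Psi\varphi_jV]\|_{[0,\tau]}
\lesssim e^{x}\,x\,(N_j/x)^m\,e^{-x}\|d\|_2\longrightarrow0 .$$
For $\Phi\ge0$ on the line of abscissa $x$, write
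$$[\Phi]_x=e^{\tau x}\Big(\int_{|\omega|\le x^2}\Phi\,d\omega
+\Big(\int_{|\omega|>x^2}\Phi^2d\omega\Big)^{1/2}\Big).$$
By the triangle inequality and Plancherel's identity,
$\|\Inv_x[\Phi]\|_{[0,\tau]}\le[\,|\Phi|\,]_x$. We have obtained
\begin{equation}\label{master}
\|\mathcal E_j\|_{[0,\tau]}\lesssim\mathcal U_j+\mathcal V_j,
\end{equation}
where
\begin{align*}
\mathcal U_j&=\Big(\int u_j(6+i\omega)^2d\omega\Big)^{1/2}
+[\Theta u_j]_{K_j}+\int_6^{K_j}[\Theta u_j]_x\,dx,\\
\mathcal V_j&=[\Theta v_j]_{K_j}+\int_{K_j}^\infty[\Theta v_j]_x\,dx .
\end{align*}
Every term except the first involves only the points of $\Sm$.

\smallskip
\textit{Step 3: proof of \textup{(i)}.} For fixed $f$, the functions $U$ and $T$
are affine in $(B,W)$. So Lemma \ref{moments}(i) applies to $Z=u_j(z)$ and to
$Z=T^*(z)$. Use it with $q=1$ where $|\omega|\le x^2$, and with $q=2$ elsewhere.
The Cauchy--Schwarz inequality then gives
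$$E[\Theta Z]_x\lesssim x^Ce^{(\tau-a^2)x}\Big(\int EZ^2d\omega\Big)^{1/2}.$$
Now $\tau-a^2=1-b$ and $b>0$. So \eqref{dnorm}, \eqref{lines} and \eqref{band}
give
$$E\,\mathcal U_j\lesssim K_j^CA_j,\qquad
E(\mathcal V_jI_{\Omega_0})\lesssim K_j^CN_j^{-s}e^{-bK_j}.$$

\smallskip
\textit{Step 4: proof of \textup{(ii)}.} Let $\eta>0$ be small. The variable
$\sum_jE(\mathcal U_j\mid Y)$ does not depend on $f$. By Step 3, Markov's
inequality and the Borel--Cantelli lemma, it is almost surely at most
$\eps^{-\eta}\sum_jA_j$ for all large dyadic $n$.

For $\mathcal V_j$ we use $[\Phi]_x\lesssim xe^{\tau x}(\int\Phi^2d\omega)^{1/2}$
and Lemma \ref{moments}(ii). Suppose first that $a>0$. By Lemma \ref{small},
$x\le C(Y)\log|z|$ on $\Sm$, so that $x\Theta(z)\le C(Y)x^{-2}|z|^\eta$. If $a=0$,
then $\tau<1$, and we use $x\Theta(z)\le C(Y)x^C|z|^\eta$. In both cases
\eqref{lines} and \eqref{band} give, on $\Omega_0$,
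$$\mathcal V_j\le C(Y)\,K_j^C\,N_j^{-s+\eta}\,e^{-(1-\tau)K_j}\|d\|_2 .$$
By \eqref{dnorm} and Lemma \ref{moments}(ii),
$E(\|d\|_2\mid Y)\le C(Y)N_*^\eta$, uniformly in $f$. Taking $\eta$ small enough
proves (ii).
\end{proof}

\subsubsection{Proof of the polynomial rates}\label{poly}

With the tuning \eqref{tuning} we have $\eps N_j^{\nu+1/2}\asymp N_j^{-s}e^{-K_j}$.
Proposition \ref{risk}(i) gives
$$R_n\lesssim\sum_{j=0}^JK_j^CN_j^{-s}e^{-\min(b,1)K_j}
\asymp\eps^r\sum_{l=0}^J(1+l)^C\,2^{\,l\mu(r-\min(b,1))}.$$
Since $r<1$, this is $\lesssim\eps^r$ when $b>r$. It is $\lesssim L^C\eps^b$ when
$0<b\le r$. The first two cases of Theorem \ref{mean} are proved.

We treat Theorems \ref{proba} and \ref{as} together. We may assume $b>0$, because
$b=0$ gives $b_2=0$, and $R_n^Y\le R$ always holds. Put $(\beta,\gamma)=(b_1,b)$
for Theorem \ref{proba}, and $(\beta,\gamma)=(\min(r,b_2),\,1-\tau)$ for Theorem
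\ref{as}. In both cases $0<\beta\le r$, since $b_1$ lies between $b$ and $r$.
Define
$$\bar K=\frac{\beta L}{\gamma+2a^2s},\qquad\bar N=e^{2a^2\bar K},\qquad
N^\dagger=\eps^{-\beta/s}.$$
Then $\bar N^{-s}e^{-\gamma\bar K}=\eps^\beta$ and $\bar N\le N^\dagger\le N_*$.
Consider the three quantities
\begin{equation}\label{three}
N^{-s}e^{-\gamma K},\qquad\eps N^{\nu+1/2},\qquad\eps N^{\nu+1/2}e^{(1-b)K}.
\end{equation}
At $(N,K)=(N^\dagger,0)$ all three are at most $\eps^\beta$, because
$\eps N_*^{\nu+1/2}=\eps^r$. At $(\bar N,\bar K)$ the same is true of the first
two. The ratio of the third to the first is then
$$\eps\exp\big(\bar K(1+2a^2\mu-b+\gamma)\big).$$
The argument of this exponential equals $L$ for Theorem \ref{proba}, and equals
$L\beta/b_2\le L$ for Theorem \ref{as}. So the third quantity is also at most
$\eps^\beta$. The logarithms of the quantities \eqref{three} are affine in
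$(\log N,K)$. They are therefore at most $\log\eps^\beta$ on the segment joining
$(\log\bar N,\bar K)$ to $(\log N^\dagger,0)$.

Given $0<\delta<1$, take $N_0=\bar N^{1-\delta}$, and take $J$ maximal with
$N_J\le N^\dagger$. If $N_j\le\bar N$, put $K_j=6+\bar K$. Otherwise choose $K_j$
so that $(\log N_j,K_j-6)$ lies on the segment. Since
$\bar N^{s\delta}\le\eps^{-\delta}$, the quantities \eqref{three} are
$\lesssim\eps^{\beta-\delta}$ at every $(N_j,K_j)$. Also $J\lesssim L$ and
$N_J^{-s}\lesssim\eps^\beta$. Almost surely $\Omega_0$ holds for all large $n$:
for $a=0$ we have $N_0=1$, and for $a>0$ this is Lemma \ref{small}.

Since $\delta$ is arbitrary, Proposition \ref{risk}(i) and Markov's inequality
give the upper bound of Theorem \ref{proba}. Proposition \ref{risk}(ii) gives that
of Theorem \ref{as} along the powers of $2$. Finally $R_n^Y$ is nonincreasing in
$n$, since noise can be added to the data. So the bound holds for all $n$.

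\subsubsection{Proof of the logarithmic rate}

Let $a=0$, $\tau=1$ and $K=rL/2$. By \eqref{dec}, $k_KD/H=k_KF+k_K(U-V)/H$. The
first term gives a bias $\lesssim K^{-s}$. Since
$\|e^{zt}\|_{[0,1]}\le K^{-1/2}e^K$ on the line $x=K$,
\begin{equation}\label{logrisk}
E\|\tilde f_n-f\|_{[0,1]}\lesssim K^{-s}
+K^{-1/2}e^K\int|k_K|\;E\frac{|U-V|}{|H|}\,d\omega .
\end{equation}

On this line $\lambda_+\gtrsim1/K$, and
$$\lambda_-=\min_\phi\int_0^1e^{-2Ku}\cos^2(\omega u+\phi)\,du
\ge\frac{e^{-2}}{2K}\Big(1-\Big|\frac{\sin(\omega/K)}{\omega/K}\Big|\Big)
\gtrsim\frac1K\min\Big(1,\frac{\omega^2}{K^2}\Big).$$
With independent standard normal variables $Z_1,Z_2$, we can write
$$|H|^2=\lambda_+Z_1^2+\lambda_-Z_2^2
\ge(\lambda_+Z_1^2)^{2/3}(\lambda_-Z_2^2)^{1/3}.$$
Therefore $(E|H|^{-5/4})^{4/5}\lesssim K^{1/2}\max(1,K/|\omega|)^{1/3}$. Since
$U-V$ is Gaussian, H\"older's inequality with exponents $5/4$ and $5$ gives
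$$E\frac{|U-V|}{|H|}\lesssim K^{1/2}\max(1,K/|\omega|)^{1/3}\,(E|U-V|^2)^{1/2}.$$
Moreover $\int|k_K|^2\max(1,K/|\omega|)^{2/3}d\omega\lesssim K$. By the
Cauchy--Schwarz inequality, the last term of \eqref{logrisk} is
$$\lesssim K^{1/2}e^K\Big(\int E|U|^2d\omega+\int E|V|^2d\omega\Big)^{1/2}.$$

The first integral is $\lesssim\eps^2N_*^{2\nu+1}=\eps^{2r}=e^{-4K}$. For the
second, let $g$ have the transform $(1+z)^sF$, so that $\|g\|_2\lesssim1$. Because
$a=0$,
$$d(t)=\int_0^1g(t-u)\,dB(u)+\eps\int_0^1\alpha(t-u)\,dW(u).$$
Hence $\sup_tE\,d(t)^2\lesssim1$, and Plancherel's identity gives
$\int E|V|^2d\omega\lesssim K^{-2s-1}e^{-2K}$. The right-hand side of
\eqref{logrisk} is thus $\lesssim K^{-s}\asymp(\log n)^{-s}$. This completes the
proof of Theorem \ref{mean}.

\begin{thebibliography}{99}

\bibitem[Abramovich et~al.(2013)]{APR}
F.~Abramovich, M.~Pensky and Y.~Rozenholc. Laplace deconvolution with noisy
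observations. {\em Electron. J. Stat.}, 7:1094--1128, 2013.

\bibitem[Belomestny and Goldenshluger(2021)]{BG}
D.~Belomestny and A.~Goldenshluger. Density deconvolution under general
assumptions on the distribution of measurement errors. {\em Ann. Statist.},
49:615--649, 2021.

\bibitem[Comte et~al.(2017)]{Comte}
F.~Comte, C.-A.~Cuenod, M.~Pensky and Y.~Rozenholc. Laplace deconvolution on the
basis of time domain data and its application to dynamic contrast-enhanced
imaging. {\em J. R. Stat. Soc. B}, 79:69--94, 2017.

\bibitem[Dey et~al.(1998)]{Dey}
A.~K.~Dey, C.~F.~Martin and F.~H.~Ruymgaart. Input recovery from noisy output
data, using regularized inversion of the Laplace transform. {\em IEEE Trans.
Inform. Theory}, 44:1125--1130, 1998.

\bibitem[Ehrenpreis(1960)]{Ehrenpreis}
L.~Ehrenpreis. Solution of some problems of division, IV. {\em Amer. J. Math.},
82:522--588, 1960.

\bibitem[Hoffmann and Reiss(2008)]{HR}
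M.~Hoffmann and M.~Reiss. Nonlinear estimation for linear inverse problems with
error in the operator. {\em Ann. Statist.}, 36:310--336, 2008.

\bibitem[Johnstone and Raimondo(2004)]{JR}
I.~M.~Johnstone and M.~Raimondo. Periodic boxcar deconvolution and Diophantine
approximation. {\em Ann. Statist.}, 32:1781--1804, 2004.

\bibitem[Lamm(2000)]{Lamm}
P.~K.~Lamm. A survey of regularization methods for first-kind Volterra equations.
In {\em Surveys on Solution Methods for Inverse Problems}, pages 53--82. Springer,
2000.

\bibitem[Levin(1980)]{Levin}
B.~Ya.~Levin. {\em Distribution of Zeros of Entire Functions}. American
Mathematical Society, revised edition, 1980.

\bibitem[Neely and Allen(1979)]{Neely}
S.~T.~Neely and J.~B.~Allen. Invertibility of a room impulse response. {\em J.
Acoust. Soc. Am.}, 66:165--169, 1979.

\bibitem[Peres and Vir\'ag(2005)]{PV}
Y.~Peres and B.~Vir\'ag. Zeros of the i.i.d.\ Gaussian power series: a conformally
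invariant determinantal process. {\em Acta Math.}, 194:1--35, 2005.

\bibitem[Tsybakov(2009)]{Tsybakov}
A.~B.~Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vareschi(2013)]{Vareschi}
T.~Vareschi. Noisy Laplace deconvolution with error in the operator.
arXiv:1303.7437, 2013.

\bibitem[Willer(2005)]{Willer}
T.~Willer. Deconvolution in white noise with a random blurring function.
arXiv:math/0505142, 2005.

\end{thebibliography}
\end{document}
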